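\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Loss}{\mathcal L}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}
\newcommand{\Remark}{\noindent\textbf{Remark}: }

\title{Global Convergence of Over-parameterized ReLU Nets\\ in Very High Dimensions: A Short Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of He (2022) says that gradient descent trains a two-layer ReLU network of width $\widetilde\Omega(n^3)$ at a linear rate, provided that the $n$ inputs lie in dimension $d\ge n$ and the smallest singular value $\sigma$ of the data matrix is at least inverse polylogarithmic. We give a short, self-contained proof. It consists of a deterministic inequality for one step, a union bound showing that a neuron must move far to change many activations, and a telescoping sum. It needs no Hessian, no spectral estimate for a random matrix and no angular integral. The argument is non-asymptotic and proves more: width of order $n^{5/2}\sigma^{-8}\log(n/\delta)$ suffices, for every $\sigma>0$ and every step size up to $\|X\|^{-2}$.
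\end{abstract}

\noindent\textbf{Keywords:} ReLU Networks, Gradient Descent, Over-parameterization, Activation Patterns

\section{The Big Picture}

\subsection{The Convergence Question}
The training loss of a ReLU network is neither convex nor smooth, yet gradient descent from a random start drives it to zero when the network is wide enough. He \cite{he} studies the width needed when the input dimension $d$ is at least the sample size $n$, and arrives at a bound that is cubic in $n$ up to logarithms. Our aim is to prove this theorem with as little machinery as possible.

\subsection{Prior Art and Limitations}
(1) \textbf{Kernel Analysis}: Du et al.\ \cite{du} and Song and Yang \cite{sy} show that the tangent kernel concentrates at initialization and stays stable during training, at widths of order $n^6$ and $n^4$ respectively. Oymak and Soltanolkotabi \cite{os} obtain a width proportional to $n\|X\|^6$, where $X$ is the data matrix. These bounds do not imply He's theorem. For instance, when $X^\top X=\frac12(I+\mathbf 1\mathbf 1^\top)$, each is at least of order $n^4$, while He's is of order $n^3\log^3(n/\delta)$. Smaller widths have been obtained for other schemes, which train the output layer as well \cite{nguyen,pc} or initialize neurons in coupled pairs \cite{mosw}.

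(2) \textbf{Activation-Matrix Analysis}: The argument in \cite{he}, the only one we know for the cubic bound, follows the singular values of the $n\times m$ activation matrix. It combines the matrix Bernstein inequality, eigenvalue perturbation bounds, an eight-case Gaussian integral and long expansions of the curvature of the loss. It also rests on a second-order Taylor formula, which almost-everywhere smoothness does not justify along a step that crosses a ReLU kink.

(3) \textbf{Active-Neuron Analysis}: Chen, Vanden-Eijnden and Bruna \cite{cvb} observe that, for linearly independent inputs, the gradient is large as long as each sample activates many neurons. Dana, Pillaud-Vivien and Bach \cite{dpb} use a similar bound for weakly correlated inputs. Both papers treat gradient flow, where the error caused by stepping over a kink does not arise.

\subsection{Reflections and Motivations}
The observation of \cite{cvb} removes the need for random matrix spectra in the gradient lower bound. What remains is the error of a discrete step. The usual estimate counts the neurons that change their activation on one sample and then pays a factor $\|X\|^2$, which can be of order $n$. This is wasteful, because a neuron that changes only $j$ activations need only be charged $j$.

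\subsection{Contributions and Key Intuitions}
We prove both theorems of \cite{he} under a weaker width condition, using none of the lemmas of that paper. The proof has three ingredients.
\begin{enumerate}
\item \emph{One weighted count controls a step.} For a given sample, count the neurons that can change their activation on it, weighting each by the number of activations it can change. This one quantity bounds both the loss of active neurons and the error at the kinks.
\item \emph{Changing many activations is expensive.} For large $j$, a typical neuron must move a distance of order $\sigma j/n$ to change $j$ activations. This bounds the weighted count in terms of the total squared movement of the neurons.
\item \emph{Movement is paid for by progress.} The length of each step is at most a multiple of the decrease in the residual norm, so the total movement telescopes.
\end{enumerate}
The weighted count and its bound are our contribution. The gradient lower bound is that of \cite{cvb}, and the telescoping argument follows \cite{os}. Locating activation changes in thin Gaussian slabs is standard \cite{du}, as is trading slab width against squared movement \cite{als,os}. The idea of exploiting the rarity of simultaneous changes appears, for pairs of samples, in \cite{he}.

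\subsection{Main Mathematical Tools}
Besides the Cauchy--Schwarz inequality, we use two scalar tail bounds (see \cite[Chapter 2]{vershynin}).
\emph{Hoeffding's inequality}: the average of $m$ independent variables with values in $[0,b]$ exceeds its mean by more than $\beta$ with probability at most $e^{-2m\beta^2/b^2}$, and the same holds for the lower tail.
\emph{Chernoff's bound}: if $\E e^{sZ}\le e^{s^2/2}$ for all real $s$, then $\Prob(|Z|>t)\le2e^{-t^2/2}$ for $t\ge0$.

\subsection{Roadmap}
Section~\ref{sec:setup} fixes the model and Section~\ref{sec:results} states the results. All proofs are in Section~\ref{sec:proof}.

\section{Problem Formulation}\label{sec:setup}

\subsection{Network and Training Scheme}
The setting is that of \cite{he}. The data are unit vectors $x_1,\dots,x_n\in\R^d$, with $d\ge n$, and labels $|y_i|\le1$. With $\phi(z)=\max\{z,0\}$ and $W=(w_1,\dots,w_m)\in\R^{d\times m}$, the outputs, residuals and loss are
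\[
f_i(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(w_r^\top x_i),\qquad u_i=f_i(W)-y_i,\qquad \Loss(W)=\frac12\|u\|^2 .
\]
The signs $a_r$ are uniform on $\{-1,1\}$ and stay fixed. The initial weights are $w_r(0)\sim\mathcal N(0,I_d)$, and all these variables are independent. Neuron $r$ is \emph{active} on sample $i$ if $\I_{r,i}=\I\{w_r^\top x_i\ge0\}$ equals $1$. The gradient $G=(g_1,\dots,g_m)$ and the iteration are
\[
g_r=\frac{a_r}{\sqrt m}\sum_{i=1}^n \I_{r,i}\,u_i\,x_i,\qquad W(k+1)=W(k)-\eta\,G(k).
\]

Put $X=(x_1,\dots,x_n)$ and assume $\sigma=\sigma_{\min}(X)>0$. Since the columns are unit vectors,
\[
\sigma\le1\le\|X\|\le\sqrt n .
\]
He's statement involves three more parameters: the condition number $\kappa=\|X\|/\sigma$, the smallest angle $\theta^*$ between two of the lines $\R x_i$, and
\[
\lambda^*=\lambda_{\min}(\E\,\psi\psi^\top),\qquad \psi=(\I\{w^\top x_i\ge0\})_{i\le n},\quad w\sim\mathcal N(0,I_d).
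\]
We need only $0<\lambda^*\le\frac12$. The upper bound holds because the diagonal entries are $\frac12$. The lower bound holds because $X^\top w$ has full support in $\R^n$, so $\psi$ equals each standard basis vector with positive probability.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\F$ for the Frobenius norm. An argument $(k)$ means evaluation at $W(k)$. The failure probability is $\delta\in(0,1)$, and $\ell=\log(4n/\delta)>1$.

\section{Theoretical Guarantees and Implications}\label{sec:results}

We first describe a single iteration.

\begin{theorem}[Training Loss Dynamics]\label{thm:step}
Let $0<\gamma\le\frac12$ and suppose that
\begin{equation}\label{eq:width}
m\ \ge\ C\,\frac{n^{5/2}\,\ell}{\gamma^6\sigma^8},\qquad C=4\cdot10^8 .
\end{equation}
With probability greater than $1-\delta$, we have $0<\Loss(W(0))\le3n\ell$ and, for all $0<\eta\le\|X\|^{-2}$ and all $k\ge0$,
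\begin{equation}\label{eq:contraction}
\Loss(W(k+1))\le\Big[1-\eta\sigma^2\Big(1-\frac{\gamma+\eta\|X\|^2}{2}\Big)\Big]\Loss(W(k)).
\end{equation}
\end{theorem}

\Remark The constant $C$ is not optimized. With $\gamma=\frac12$ and $\eta=\|X\|^{-2}$, every step multiplies the loss by at most $1-1/(4\kappa^2)$. He's results follow by specialization.

\begin{theorem}[He's Convergence Guarantee]\label{thm:he}
Suppose that $\sigma=\Omega(\log^{-\hbar}n)$ for a fixed $\hbar>0$, and that $m=\Omega(n^3\log(n/\delta))$. For all sufficiently large $n$, the following hold with probability greater than $1-\delta$.
\begin{enumerate}
\item[(a)] For $\eta=\lambda^*/(2\kappa^2n^{3/2})$ and all $k\ge1$,
\[
\Loss(W(k))<(1-\eta\lambda^*\sigma^2)^k\,\Loss(W(0))
=\Big(1-\frac{(\lambda^*)^2\sigma^4}{2n^{3/2}\|X\|^2}\Big)^k\Loss(W(0)).
\]
Moreover, for every $\epsilon>0$, the loss is at most $\epsilon$ once
\[
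k\ \ge\ T=\frac{2n^{3/2}\|X\|^2}{(\lambda^*)^2\sigma^4}\,\log\frac{3n\ell}{\epsilon}.
\]
\item[(b)] For all $\eta>0$ and all $k\ge0$,
\[
\Loss(W(k+1))\le\Big[1-\Big(1-\frac1{\log n}\Big)\eta\sigma^2+4n\,\eta^2\|X\|^2\Big]\Loss(W(k)).
\]
\end{enumerate}
\end{theorem}

\Remark We compare this with the statements in \cite{he}.
\begin{enumerate}
\item \emph{Width and rate.} Part (a) contains the main theorem \cite[Theorem 2]{he}, with the $o(1)$ in its rate equal to zero. That theorem assumes
\[
m=\Omega\Big(\frac{n^3\log^3(n/\delta)}{(\lambda^*)^3\sigma^4\sin\theta^*}\Big)
\quad\text{or}\quad
m=\Omega\Big(\frac{n^3\log^{10\hbar+3}(n/\delta)}{\sin\theta^*}\Big).
\]
Either condition implies ours, since $\lambda^*,\sigma,\sin\theta^*\le1$.

\item \emph{One-step bound.} Part (b) contains \cite[Theorem 1]{he}, which assumes $m=\Omega(n^3\log^{1+\varpi}(n/\delta))$ with $\varpi>1$ and has the factor
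\[
1-\eta\,[2\lambda^*+o(1)]\,\sigma^2+\eta^2\,[2n^{3/2}+n/2+O(n^{1/2})]\,\|X\|^2 .
\]
Taking the $o(1)$ to be $-1/\log n$, this is strictly larger than our factor for large $n$, since $2\lambda^*\le1$. The resulting inequality is therefore strict whenever the loss is nonzero.

\item \emph{Iteration count.} In \cite{he} the last factor of $T$ is written $O(\log(1/\epsilon))$. The proof there also produces an additive term $O(\log(n/\delta))$ and absorbs it by treating $\epsilon$ as small, and under that convention the two bounds agree. For fixed $\epsilon$ a term $\log n$ is unavoidable. Indeed, take orthonormal inputs and all $y_i=1$, so that $\lambda^*=\frac14$ and $\eta=1/(8n^{3/2})$. By symmetry of the signs, $\|u(0)\|^2\ge n$ with probability at least $\frac12$, while \eqref{eq:grad} and \eqref{eq:lip} below give $\|u(k)\|\ge(1-\eta)^k\|u(0)\|$.
\end{enumerate}

\section{Convergence Analysis: Counting Activation Changes}\label{sec:proof}

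\subsection{High-Level Proof Strategy}
\textbf{Step 1} bounds the effect of one iteration by two counts (Lemma~\ref{lem:step}). \textbf{Step 2} controls these counts in terms of the distances that the neurons travel (Lemma~\ref{lem:count}). \textbf{Step 3} bounds those distances by induction.

\subsection{One Gradient Step: A Deterministic Estimate}

\begin{lemma}[One Step]\label{lem:step}
Let $W'=W-\eta G$ with $\eta>0$, and let $u,u'$ be the residuals at $W,W'$. Let $F_r$ be the set of samples on which the activation of neuron $r$ differs between $W$ and $W'$. Suppose that, for every sample $i$, at least $pm$ neurons of $W$ are active on $i$, and $\sum_{r:\,i\in F_r}|F_r|\le qm$. Then
\begin{gather}
\sigma\sqrt p\,\|u\|\le\|G\|_\F\le\|X\|\,\|u\|,\label{eq:grad}\\
\|u'-u\|\le\eta\|X\|\,\|G\|_\F,\label{eq:lip}\\
\|u\|^2-\|u'\|^2\ge\eta\,(2-\eta\|X\|^2)\,\|G\|_\F^2-2\eta\sqrt q\,\|u\|\,\|G\|_\F.\label{eq:descent}
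\end{gather}
\end{lemma}

\Remark The hypotheses always hold with $p=0$ and $q=n$, so \eqref{eq:lip} and the upper bound in \eqref{eq:grad} are unconditional.

\begin{proof}
Up to sign, $\sqrt m\,g_r$ is $X$ applied to the vector $(\I_{r,i}u_i)_{i\le n}$. Hence
\[
\sigma^2\sum_i\I_{r,i}u_i^2\le m\|g_r\|^2\le\|X\|^2\|u\|^2,
\]
and averaging over $r$ gives \eqref{eq:grad}. Since $\phi$ is $1$-Lipschitz,
$|u_i'-u_i|\le\frac\eta{\sqrt m}\sum_r|g_r^\top x_i|\le\eta\|G^\top x_i\|$.
Thus $\|u'-u\|\le\eta\|G^\top X\|_\F$, which gives \eqref{eq:lip}.

The remainder $\phi(z+h)-\phi(z)-h\,\I\{z\ge0\}$ is zero if $\I\{z+h\ge0\}=\I\{z\ge0\}$, and lies in $[0,|h|]$ otherwise. Apply this with $z=w_r^\top x_i$ and $h=-\eta g_r^\top x_i$, so that $|h|\le\eta\|g_r\|$. By the definition of $g_r$, the linear terms contribute exactly $-\eta\|G\|_\F^2$ to $\langle u,u'-u\rangle$. Therefore
\[
\langle u,u'-u\rangle\le-\eta\|G\|_\F^2+\frac\eta{\sqrt m}\sum_r\|g_r\|\sum_{i\in F_r}|u_i| .
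\]
By Cauchy--Schwarz the last term is at most $\eta\sqrt q\,\|u\|\,\|G\|_\F$, because
\[
\sum_r\Big(\sum_{i\in F_r}|u_i|\Big)^2\le\sum_r|F_r|\sum_{i\in F_r}u_i^2=\sum_iu_i^2\sum_{r:\,i\in F_r}|F_r|\le qm\|u\|^2 .
\]
Inserting this bound and \eqref{eq:lip} into $\|u'\|^2=\|u\|^2+2\langle u,u'-u\rangle+\|u'-u\|^2$ gives \eqref{eq:descent}.
\end{proof}

\subsection{Random Initialization: The Price of Changing Activations}
Put $z_{ri}=w_r(0)^\top x_i\sim\mathcal N(0,1)$ and
\[
B_r(t)=\{i:\ |z_{ri}|\le t\}.
\]
While neuron $r$ stays within distance $t$ of $w_r(0)$, it keeps its initial activation on every sample outside $B_r(t)$.

\begin{lemma}[Weighted Count]\label{lem:count}
Let $0<\beta\le\sigma^2/100$ and $m\ge n^2\ell/\beta^2$. With probability greater than $1-\delta$:
\begin{enumerate}
\item[(i)] for every sample $i$ and all $t_1,\dots,t_m\ge0$,
\[
\sum_{r:\,i\in B_r(t_r)}|B_r(t_r)|\ \le\ 3\beta m+\frac{n^{3/2}}{\beta^2}\sum_r t_r^2;
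\]
\item[(ii)] on every sample, at least $(\frac12-\beta)m$ neurons are initially active;
\item[(iii)] $0<\|u(0)\|^2\le6n\ell$.
\end{enumerate}
\end{lemma}

\Remark Part (i) holds for all radii simultaneously, so the radii may depend on the trajectory.

\begin{proof}
For a set $J$ of $j$ samples, the Gaussian vector $(z_{ri})_{i\in J}$ has covariance at least $\sigma^2I_j$, and so has density at most $(2\pi\sigma^2)^{-j/2}$. Integrating over $[-t,t]^j$ gives $\Prob(J\subseteq B_r(t))\le(t/\sigma)^j$.

Call neuron $r$ \emph{crowded} if $|B_r(t)|>\max\{\sqrt n,\,nt/\beta\}$ for some $t\ge0$. In that case $j=|B_r(t)|$ satisfies $j>\sqrt n$ and $t<\beta j/n$, so $B_r(\beta j/n)$ contains some $j$ samples. A union bound, with $\binom nj\le(3n/j)^j$ and $n<j^2\le3^j$, gives
\[
n\,\Prob(r\text{ is crowded})\le n\sum_{j>\sqrt n}\binom nj\Big(\frac{\beta j}{n\sigma}\Big)^j
\le\sum_{j\ge2}\Big(\frac{9\beta}\sigma\Big)^j\le\frac{100\beta^2}{\sigma^2}\le\beta .
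\]
Set $Y_{ri}=n$ if $r$ is crowded, and $Y_{ri}=\sqrt n\;\I\{|z_{ri}|\le\beta/\sqrt n\}$ otherwise. Since $\Prob(|z_{ri}|\le t)\le t$, we have $\E Y_{ri}\le2\beta$. For every $t\ge0$,
\begin{equation}\label{eq:pointwise}
\I\{i\in B_r(t)\}\,|B_r(t)|\ \le\ Y_{ri}+\frac{n^{3/2}t^2}{\beta^2}.
\end{equation}
This is clear if $r$ is crowded. Otherwise, the left side is at most $Y_{ri}$ when $t\le\beta/\sqrt n$, and at most $nt/\beta\le n^{3/2}t^2/\beta^2$ when $t>\beta/\sqrt n$.

Fix $i$. The variables $Y_{1i},\dots,Y_{mi}\in[0,n]$ are independent, so Hoeffding's inequality gives $\sum_rY_{ri}\le3\beta m$ except with probability $e^{-2\ell}$. Summing \eqref{eq:pointwise} over $r$ then gives (i) for this sample. Hoeffding's inequality also gives (ii) for this sample, except with probability $e^{-2\ell}$. Next,
\[
\E e^{sa_r\phi(z_{ri})}=\E\cosh(s\phi(z_{ri}))\le\E\cosh(sz_{ri})=e^{s^2/2}.
\]
By independence $\E e^{sf_i(W(0))}\le e^{s^2/2}$, so $|u_i(0)|\le1+\sqrt{2\ell}\le\sqrt{6\ell}$ except with probability $2e^{-\ell}$. Over all $i$, the failure probabilities sum to less than $4ne^{-\ell}=\delta$.

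Finally, (ii) provides a neuron $r$ with $z_{r1}\ge0$. Given the signs and the other neurons, at most one value of $z_{r1}\ge0$ makes $u_1(0)=0$. So $u(0)\ne0$ after discarding a null event.
\end{proof}

\subsection{Piecing Together: Global Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Put $\beta=(\gamma\sigma/10)^2$. Then \eqref{eq:width} reads $m\ge400\,n^{5/2}\ell/(\beta^3\sigma^2)$, so Lemma~\ref{lem:count} applies, and we work on its event. Part (iii) gives the bounds on the initial loss. Fix $0<\eta\le\|X\|^{-2}$. We prove \eqref{eq:contraction} by induction on $k$, together with
\begin{equation}\label{eq:path}
\eta\|G(k)\|_\F\le\frac8\sigma\big(\|u(k)\|-\|u(k+1)\|\big).
\end{equation}

Assume \eqref{eq:path} at all times before $k$, which is vacuous for $k=0$. Let $t_r=\sum_{j=0}^k\eta\|g_r(j)\|$ be the distance travelled by neuron $r$ up to time $k+1$. By \eqref{eq:grad}, the last step satisfies $\eta\|G(k)\|_\F\le\eta\|X\|\,\|u(k)\|\le\|u(k)\|$. The triangle inequality and telescoping give
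\[
\Big(\sum_rt_r^2\Big)^{1/2}\le\sum_{j=0}^k\eta\|G(j)\|_\F\le\frac8\sigma\big(\|u(0)\|-\|u(k)\|\big)+\|u(k)\|\le\frac8\sigma\|u(0)\| .
\]
Hence $\sum_rt_r^2\le384\,n\ell/\sigma^2\le\beta^3m/n^{3/2}$ by (iii), and (i) gives
\[
\sum_{r:\,i\in B_r(t_r)}|B_r(t_r)|\le4\beta m\qquad\text{for every } i .
\]
Each term of this sum is at least $1$, so at most $4\beta m$ neurons have changed their activation on any given sample. Also $F_r\subseteq B_r(t_r)$ for the step from $W(k)$ to $W(k+1)$. By (ii), Lemma~\ref{lem:step} therefore applies to this step with
\[
p=\tfrac12-5\beta\ge\tfrac12-\tfrac{\gamma^2}{20}\ge\tfrac14,\qquad q=4\beta=(\gamma\sigma/5)^2 .
\]

Write $u,u',G$ for $u(k),u(k+1),G(k)$. By \eqref{eq:grad} we have $\sigma\|u\|\le2\|G\|_\F$, so \eqref{eq:descent} yields
\begin{equation}\label{eq:decrease}
\|u\|^2-\|u'\|^2\ge\eta A\|G\|_\F^2,\qquad A=2-\eta\|X\|^2-\tfrac45\gamma\in[\tfrac12,2].
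\end{equation}
Since $\|G\|_\F^2\ge p\sigma^2\|u\|^2$ and $Ap\ge\frac A2-\frac{\gamma^2}{10}\ge1-\frac12(\gamma+\eta\|X\|^2)$, this proves \eqref{eq:contraction}. It also gives
\[
2\|u\|\big(\|u\|-\|u'\|\big)\ge\|u\|^2-\|u'\|^2\ge\frac\eta2\|G\|_\F^2\ge\frac{\eta\sigma}4\|G\|_\F\|u\| .
\]
Dividing by $\|u\|$ proves \eqref{eq:path}. If $u=0$, then $G=0$ and $u'=0$, and \eqref{eq:path} is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:he}]
Take $\gamma=1/\log n$. The right side of \eqref{eq:width} is $O\big(n^{5/2}(\log n)^{6+8\hbar}\log(n/\delta)\big)$, so Theorem~\ref{thm:step} applies for all large $n$, uniformly in $\delta$.

(a) Here $\eta\|X\|^2=\lambda^*\sigma^2/(2n^{3/2})\le\frac14$, so $1-\frac12(\gamma+\eta\|X\|^2)\ge\frac58>\lambda^*$. Iterating \eqref{eq:contraction} and using $\Loss(W(0))>0$ gives the strict rate. The iteration count follows from $\Loss(W(k))\le3n\ell\,e^{-k\eta\lambda^*\sigma^2}$.

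(b) Let $s=\eta\|X\|^2$. For $s\le1$ the claim follows from \eqref{eq:contraction} and $\sigma\le1$. For $s>1$, \eqref{eq:grad} and \eqref{eq:lip} give $\|u(k+1)\|\le(1+s)\|u(k)\|$, and
\[
(1+s)^2\le1-s+4s^2\le1-\eta\sigma^2+4n\,\eta^2\|X\|^2 .\qedhere
\]
\end{proof}

\section{Concluding Remarks}
Linear independence of the inputs enters the proof of Theorem~\ref{thm:step} twice. It turns a count of active neurons into a gradient lower bound, and it bounds the joint density of the initial preactivations. The angular parameters $\lambda^*$ and $\theta^*$ are not needed at all. We do not claim that the exponent $5/2$ is optimal, and when $\|X\|$ is small the bound of \cite{os} is better. It is natural to ask whether nearly linear width suffices for gradient descent under a lower bound on $\sigma$ alone.

\end{document}
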